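# AN UNCERTAINTY RELATION FOR THE EIGENVALUES OF MARKOV JUMP PROCESSES INFERRED FROM DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda$ be a simple nonzero eigenvalue, real or complex, of the generator of an irreducible Markov jump process on $d$ states. When $\lambda$ is estimated from a continuous record of length $T\to\infty$, the optimal asymptotic variance is $C/T$, and no discrete sampling independent of the process improves on it. We ask how small $C$ can be. We prove that $C\ge 2|\lambda|^2/(3|\lambda|+\Sigma)$, where $\Sigma$ is the entropy production rate, and that neither coefficient in the denominator can be lowered. We then consider the ratio $G=|\mathrm{Re}\,\lambda|/C$, which for real $\lambda$ is the precision gained per relaxation time. It is at most $\sqrt d+3/2$, and the order $\sqrt d$ can be attained by the slowest mode. If $G\ge1$, the condition number of $\lambda$ in the stationary $L^2$ norm is at least $e^{G-5/2}/(2G)$, which is optimal up to the factor $e^{5/2}$. Thus a real eigenvalue can be exceptionally easy to estimate only if it is exponentially ill-conditioned.

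**Key words.** Markov jump process, generator, eigenvalue estimation, entropy production, uncertainty relation, non-normality

**AMS subject classifications.** 60J27, 62M05, 62F12, 15A18, 82C31

## 1. Introduction.

The eigenvalues of the generator of a Markov jump process give the decay rates and frequencies of its modes. They are often the main quantities sought from a time series. In the inference method of Crommelin and Vanden-Eijnden [5] they are also the input: one estimates the spectrum, decides which part of it is reliable, and fits a generator to that part. For this purpose, [5] derives the asymptotic covariance of the estimated eigenvalues. An estimate is called reliable if its relative standard error is below a given tolerance.

This covariance involves both the left and the right eigenvectors, so it has to be evaluated anew for every process. How small can it be? For a symmetric two-state process observed during a time $T$, the relative variance is $2/(|\lambda|T)$. A larger process can make any number of jumps in one relaxation time, and each jump carries information. One may therefore ask whether some processes reveal an eigenvalue with much greater accuracy per relaxation time, and what such a process must look like.

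We answer this question for simple nonzero eigenvalues of irreducible finite generators, in the limit $T\to\infty$. Our main result is the relation

$$
\frac{\text{asymptotic variance of the estimate of }\lambda}{|\lambda|^2}\ \ge\ \frac{2}{(3|\lambda|+\Sigma)\,T},\tag{1.1}
$$

where $\Sigma$ is the entropy production rate. It involves neither the number of states nor the size of the fast rates, and both coefficients in $3|\lambda|+\Sigma$ are optimal. For real eigenvalues we show that irreversibility can increase the precision per relaxation time without limit, but that two further resources are needed. A large precision $G$ requires a number of states of order $G^2$ and a condition number of order $e^G/G$. Each of these orders is attained.

Earlier work on spectral estimation gives error formulas for a given process [5, 12, 21], or minimax bounds over a class of processes [13]. Minimax lower bounds exhibit processes that are hard to learn, whereas (1.1) holds for every process, including the easiest. The form of (1.1) recalls the thermodynamic uncertainty relation [2, 9], which bounds the relative variance of a time-integrated current by $2/(\Sigma T)$ from below. That relation can be derived from the Cramér–Rao inequality [6], and decision-theoretic versions are developed in [11]. It does not apply to eigenvalues, which are unchanged by time reversal and can be estimated when $\Sigma=0$. The argument behind the kinetic uncertainty relation [8] does apply, but it replaces $(3|\lambda|+\Sigma)/2$ by the total jump frequency, which can be arbitrarily large in a metastable process. Finally, entropy production is known to constrain the location of the spectrum [14] and the size of correlation times [7]. We are not aware of an earlier bound of the form (1.1) on the error of an estimated eigenvalue.

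Section 2 introduces the variance constant $C$ and recalls its statistical meaning. The uncertainty relation and the examples showing its optimality are in section 3. Section 4 treats the size of the state space and the condition number, and section 5 lists what remains open. The proofs are collected in the appendices.

## 2. The sampling error of an eigenvalue.

**2.1. Setting and notation.** Throughout, $Q=(q_{kl})$ is an irreducible generator on $d$ states with stationary distribution $\mu$. We write $P(t)=e^{tQ}$ and $\langle f\rangle=\sum_k\mu_kf_k$. A star denotes complex conjugation, and products of vectors are taken entrywise. The stationary fluxes are $m_{kl}=\mu_kq_{kl}$ for $k\ne l$. The time-reversed process has generator $Q^\dagger$, with entries $\mu_lq_{lk}/\mu_k$.

Let $\lambda\neq0$ be an algebraically simple eigenvalue of $Q$, and let $\gamma=-\mathrm{Re}\,\lambda>0$ be its decay rate. Choose $\phi$ and $\chi$ such that

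$$
Q\phi=\lambda\phi,\qquad Q^\dagger\chi=\lambda\chi,\qquad \langle\chi\phi\rangle=1. \tag{2.1}
$$

Thus $\mu\chi$ is the left eigenvector. We set

$$
g=\chi\phi,\qquad \Gamma_k=\sum_{l\ne k}q_{kl}|\phi_l-\phi_k|^2,
$$

and note that $Q|\phi|^2=\Gamma-2\gamma|\phi|^2$. The object of this paper is

$$
C=\langle|\chi|^2\Gamma\rangle=\sum_{k\ne l}m_{kl}\,|\chi_k|^2|\phi_l-\phi_k|^2 . \tag{2.2}
$$

For real $\lambda$, this is the constant $C_{ii}$ of [5, Lemma 1].

**2.2. Statistical meaning of $C$.** Suppose that $N$ transitions are observed at lag $\Delta t$, so that $T=N\Delta t$, and that $\Lambda=e^{\lambda\Delta t}$ is a simple eigenvalue of $P(\Delta t)$. Let $\hat\Lambda$ be the corresponding eigenvalue of the empirical transition matrix. By the central limit theorem of [1], as applied in [5, Theorem 1], $\sqrt N(\hat\Lambda-\Lambda)$ converges in distribution to a centered Gaussian variable $r$ with

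$$
\mathbb E|r|^2=\big\langle|\chi|^2\big(P(\Delta t)|\phi|^2-|\Lambda|^2|\phi|^2\big)\big\rangle. \tag{2.3}
$$

With the correct branch of the logarithm, the estimate $\Delta t^{-1}\log\hat\Lambda$ therefore has asymptotic variance $C(\Delta t)/T$, where

$$
C(\Delta t)=\frac{\mathbb E|r|^2}{\Delta t\,|\Lambda|^2}.
$$

To treat arbitrary estimators, let $Q^\theta$ be the generator with rates $q_{kl}e^{\theta_{kl}}$, where $\theta$ is indexed by the pairs with $q_{kl}>0$. For small $\theta$, let $\lambda(\theta)$ be its eigenvalue near $\lambda$.

**PROPOSITION 1.** (i) *For every $\Delta t>0$ we have $C(\Delta t)\ge C$, and $C(\Delta t)\to C$ as $\Delta t\to0$.*

(ii) *Fix the initial distribution. For any estimators $\tilde\lambda_T$ based on the path on $[0,T]$ and on independent auxiliary randomness,*

$$
\lim_{R\to\infty}\ \liminf_{T\to\infty}\ \sup_{|\theta|\le R/\sqrt T}T\,\mathbb E_\theta|\tilde\lambda_T-\lambda(\theta)|^2\ \ge\ C. \tag{2.4}
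$$

*The maximum likelihood estimator based on the whole path has asymptotic variance $C/T$.*

The proposition is an application of standard theory, and its proof is in Appendix A. Part (ii) covers constant and random sampling intervals alike, provided that they are independent of the process. It also covers estimators that know which rates vanish. A lower bound on $C$ is thus a lower bound for all of these procedures.

## 3. The uncertainty relation.

**3.1. Statement and consequences.** The entropy production rate and the pseudo-entropy production rate [18] are

$$
\Sigma=\sum_{k<l}(m_{kl}-m_{lk})\log\frac{m_{kl}}{m_{lk}},\qquad
\Sigma_0=2\sum_{k<l}\frac{(m_{kl}-m_{lk})^2}{m_{kl}+m_{lk}}. \tag{3.1}
$$

Pairs with $m_{kl}=m_{lk}=0$ are omitted. Both quantities vanish exactly for reversible processes. Since the logarithmic mean is at most the arithmetic mean, $\Sigma_0\le\Sigma$. Unlike $\Sigma$, the rate $\Sigma_0$ remains finite when some transitions occur in one direction only.

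**THEOREM 1.** *For every irreducible generator and every simple nonzero eigenvalue,*

$$
C\ \ge\ \frac{2|\lambda|^2}{3|\lambda|+\Sigma_0}\ \ge\ \frac{2|\lambda|^2}{3|\lambda|+\Sigma}. \tag{3.2}
$$

*If $\alpha,\beta>0$ are such that $C\ge2|\lambda|^2/(\alpha|\lambda|+\beta\Sigma)$ always holds, then $\alpha\ge3$ and $\beta\ge1$. The same is true with $\Sigma_0$ in place of $\Sigma$.*

The inequality is proven in Appendix B. Optimality follows from Examples 1 and 2 below.

The theorem limits the reliability criterion [5, (2.19)]. Evaluated at the true parameters with tolerance $\varepsilon$, that criterion reads $C(\Delta t)/T<\varepsilon^2|\lambda|^2$. Whatever the lag, it can hold only if

$$
T>\frac{2}{\varepsilon^2(3|\lambda|+\Sigma_0)}. \tag{3.3}
$$

The theorem can also be read as a bound on dissipation:

$$
\Sigma\ge\frac{2|\lambda|^2}{C}-3|\lambda|. \tag{3.4}
$$

Oberreiter, Seifert and Barato [17] conjectured the bound $\Sigma\ge(\mathrm{Im}\,\lambda)^2/\gamma$ for the slowest mode of an oscillating process. See [10] for subsequent work and [19] for a recently reported negative result. On a homogeneous ring $C=2\gamma$, and the first term on the right of (3.4) is $|\lambda|^2/\gamma$. Thus (3.4) is an inequality of the same type that holds for every simple mode, with $C/2$ in the place of the decay rate and a correction $3|\lambda|$.

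Two features of the problem shape the proof. First, $\chi$ and $\phi$ are unrelated in general, and $g$ may be large, negative or complex. We use only the identity $(\chi_k\phi_l)(\chi_l\phi_k)=g_kg_l$ on each edge. Second, the currents may be concentrated where $g$ is large. We therefore test the two eigenvalue equations against a bounded function of $g$, chosen so that neither constant is lost. Averaging the forward and the backward equation in this way is in the spirit of the Lyons–Zheng decomposition [16].

**3.2. Examples.** The first example fixes the coefficient of $|\lambda|$, and the second that of $\Sigma$.

**EXAMPLE 1.** Consider the birth-death process on $\{0,\dots,n\}$ with

$$
q_{k,k+1}=(n-k)(k+a),\qquad q_{k,k-1}=k(n-k+a),\qquad a>0.
$$

It is reversible and has simple spectrum. The function $y_k=k-n/2$ is an eigenvector with $\lambda=-2a$. For $\phi=y$ we have $\chi=y/\langle y^2\rangle$ and $\Gamma=n^2/2+an-2y^2$. Moreover,

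$$
Qy^2=\Gamma-4ay^2,\qquad Qy^4=(6y^2+1)\Gamma-8a(y^4+y^2).
$$

Both right-hand sides have mean zero, which gives

$$
\langle y^2\rangle=\frac{n^2+2an}{4(1+2a)},\qquad 6\langle y^2\Gamma\rangle=8a\langle y^4\rangle+4a\langle y^2\rangle .
$$

Using $y^2\le n^2/4$, we obtain

$$
C=\frac{\langle y^2\Gamma\rangle}{\langle y^2\rangle^2}\le\frac23|\lambda|\,(1+2a)\Big(1+\frac2{n^2}\Big). \tag{3.5}
$$

Letting $a\to0$ and $n\to\infty$ shows that $\alpha\ge3$. In this limit two metastable states are joined by a diffusive barrier, and $C$ is one third of its two-state value $2|\lambda|$. The same factor is familiar from shot noise in diffusive conductors [3].

**EXAMPLE 2.** Take the random walk on a ring of $d\ge3$ states with forward and backward rates $\nu_+>\nu_->0$. Put $\omega=2\pi/d$ and $\phi_k=e^{i\omega k}$. Then $\chi=\phi^*$ and

$$
\lambda=\nu_+(e^{i\omega}-1)+\nu_-(e^{-i\omega}-1),\qquad C=(\nu_++\nu_-)|e^{i\omega}-1|^2=2\gamma .
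$$

This eigenvalue is simple, and it belongs to the slowest pair of modes. As $d\to\infty$,

$$
\lambda\to0,\qquad \frac{2|\lambda|^2}{C}\to\frac{2(\nu_+-\nu_-)^2}{\nu_++\nu_-}=\Sigma_0 .
$$

Since $\Sigma=(\nu_+-\nu_-)\log(\nu_+/\nu_-)$, we have $\Sigma/\Sigma_0\to1$ as $\nu_+/\nu_-\to1$. Hence $\beta\ge1$.

## 4. Accurate decay rates: size and conditioning.

In Example 2 the relative error is small only because $\lambda$ has a large imaginary part. Compared with the decay rate, $C$ is the same as for two states. We now ask whether a decay rate can be determined more accurately. Define

$$
G=\frac{\gamma}{C}. \tag{4.1}
$$

For real $\lambda$, the optimal relative variance is $1/(G\gamma T)$, so $G$ is the precision gained per relaxation time. Theorem 1 gives $G\le 3/2+\Sigma_0/(2\gamma)$ in this case.

**4.1. Two further limits on the precision.** The first limit comes from the number of states.

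**THEOREM 2.** (i) *For every irreducible generator on $d$ states and every simple nonzero eigenvalue,*

$$
G\le\sqrt d+\frac32 . \tag{4.2}
$$

(ii) *As $d\to\infty$ through multiples of four, there are irreducible generators whose nonzero eigenvalue of largest real part is real and simple and has $G\ge(\frac18-o(1))\sqrt d$.*

The second limit involves the condition number

$$
\kappa=\langle|\phi|^2\rangle^{1/2}\langle|\chi|^2\rangle^{1/2}\ge1,
$$

which is the norm of the spectral projection in $L^2(\mu)$. It measures the first-order sensitivity of $\lambda$ to general perturbations of $Q$.

**THEOREM 3.** (i) *For every irreducible generator and every simple nonzero eigenvalue with $G\ge1$,*

$$
\kappa\ge e^{-5/2}\,\frac{e^{G}}{2G}. \tag{4.3}
$$

(ii) *For every $G_0\ge1$ there is a sequence of irreducible generators, each with a real simple nonzero eigenvalue, along which $G\to G_0$ and $\kappa\le e^G/(2G)$.*

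Part (i) of each theorem is proven in Appendix C. The other parts follow from Examples 3 and 4.

If $Q$ is normal in $L^2(\mu)$, then $\kappa=1$ and (4.3) gives $G<5$, however strongly the process is driven. A precision $G=20$ requires a condition number of about $10^6$ or more. Large $\kappa$ is compatible with a small sampling error because sampling does not perturb $Q$ isotropically: frequently used rates are estimated much better than rarely used ones.

**4.2. Examples.** Both examples carry a spin $s=\pm1$, and their rates are invariant under $s\mapsto-s$. The generator therefore acts separately on functions that are even and odd in $s$. On odd functions it acts through an irreducible matrix with nonnegative off-diagonal entries. By the Perron–Frobenius theorem, an eigenvalue of this matrix with a positive eigenvector is simple, and all its other eigenvalues have smaller real part.

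**EXAMPLE 3.** The states are $(j,s)$ with $0\le j\le n$, where $n\ge2$. The position jumps from $j$ to $j+1$ modulo $n+1$ at rate $\nu>1$. The spin flips only at $j=n$, at the rate $a$ given by

$$
2a=1+\nu(z^{-n}-1),\qquad z=1-1/\nu .
$$

The stationary distribution is uniform and $\Sigma_0=2\nu$. Substitution shows that (2.1) holds with $\lambda=-1$ and

$$
\phi(j,s)=sz^j,\qquad \chi(j,s)=csz^{-j}\ \ (j<n),\qquad \chi(n,s)=csz,
$$

where $c=(n+1)/(n+z^{n+1})$. The only possible real eigenvalues on even functions are $0$ and $-2\nu$, so $\lambda$ is simple. We have $\Gamma=z^{2j}/\nu$ for $j<n$, and $\Gamma=\nu(1-z^{2n})+2z^{2n}$ for $j=n$. Thus

$$
C=\frac{c^2}{n+1}\Big(\frac n\nu+\nu z^2(1-z^{2n})+2z^{2n+2}\Big). \tag{4.4}
$$

If $n\to\infty$ with $\nu$ fixed, then $C\to1/\nu=2/\Sigma_0$. Taking $\nu$ large shows that the coefficient of $\Sigma_0$ in (3.2) is optimal even among real eigenvalues.

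Now let $n,\nu\to\infty$ with $n/\nu\to L>0$. Then

$$
C\to\frac{1-e^{-2L}}{L},\qquad \langle\phi^2\rangle\to\frac{1-e^{-2L}}{2L},\qquad\langle\chi^2\rangle\to\frac{e^{2L}-1}{2L}.
$$

Consequently

$$
G\to G_L=\frac{L}{1-e^{-2L}},\qquad \kappa\to\frac{e^L}{2G_L}<\frac{e^{G_L}}{2G_L}.
$$

As $G_L$ takes every value in $(1/2,\infty)$, this proves Theorem 3(ii).

The mechanism is simple. Once per revolution, the memory of the spin is reduced by a factor $e^{-L}$ in a burst of flips. The flip rate is estimated very accurately, so this factor has relative variance of the order of one over the number of revolutions. The decay rate is obtained from its logarithm, which has size $L$, and this divides the relative error by $L$.

**EXAMPLE 4.** For large $L$, the rotation in Example 3 produces modes that decay more slowly than $\lambda$. To remove them, we replace the ring by a process with random restarts, a variant of the winning streak chain [15].

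Let $\vartheta=2/\sqrt n$ and

$$
\nu_j=2+\frac{n-j}{\sqrt n},\qquad h_j=\prod_{i=0}^{j-1}\Big(1-\frac1{\nu_i}\Big).
$$

The states are $(j,s)$ and $(j',s)$ with $0\le j\le n$, so that $d=4(n+1)$. The transitions that preserve the spin are

$$
j\to j+1\ \text{ at rate }\nu_j\ \ (j<n),\qquad j\to j'\ \text{ at rate }\vartheta,\qquad j'\to0\ \text{ at rate }2 .
$$

The spin flips at rate $1/2$ at position $n$, and at rate $1/h_j-1/2$ at position $j'$.

In Appendix D we show that $\lambda=-1$ is a simple eigenvalue, that all other nonzero eigenvalues have real part below $-1$, and that $C\le(4+o(1))/\sqrt n$. This proves Theorem 2(ii).

## 5. Conclusion.

The variance on which the reliability criterion of [5] rests has a universal lower bound. For a simple nonzero eigenvalue of an irreducible finite generator, the asymptotic inverse relative variance is at most $(3|\lambda|+\Sigma)T/2$. For a real eigenvalue, a large precision per relaxation time also requires quadratically many states and an exponentially large condition number.

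These statements concern the limit $T\to\infty$ at fixed $Q$, and they do not say how long a record must be for that limit to apply. For complex $\lambda$ they concern the sum of the variances of the real and imaginary parts. Parametric relations among the nonzero rates, if known in advance, may allow smaller errors.

Two questions about constants remain. We have shown that (3.2) is asymptotically attained when $\Sigma/|\lambda|$ is zero or large, but we have not determined the best bound in between. Also, the best constant in front of $\sqrt d$ in Theorem 2 is only known to lie between $1/8$ and $1$.

## Appendix A. Proof of Proposition 1.

The derivative of $e^{2\gamma t}P(t)|\phi|^2$ with respect to $t$ is $e^{2\gamma t}P(t)\Gamma$. Hence (2.3) gives

$$
C(\Delta t)=\frac1{\Delta t}\int_0^{\Delta t}e^{2\gamma t}\big\langle\Gamma\,e^{tQ^\dagger}|\chi|^2\big\rangle\,dt .
$$

The matrix $e^{tQ^\dagger}$ is stochastic, so Jensen's inequality yields $e^{tQ^\dagger}|\chi|^2\ge|e^{tQ^\dagger}\chi|^2=e^{-2\gamma t}|\chi|^2$. The integrand is therefore at least $C$, and it equals $C$ at $t=0$. This proves (i).

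For (ii), let $N_{kl}$ count the jumps from $k$ to $l$, and let $T_k$ be the time spent in $k$. The log-likelihood ratio of $Q^\theta$ to $Q$ is

$$
\sum_{k\ne l}\big(\theta_{kl}N_{kl}-(e^{\theta_{kl}}-1)q_{kl}T_k\big).
$$

Independent auxiliary randomness does not change it. By the ergodic theorem and the martingale central limit theorem, $T_k/T\to\mu_k$, and the variables $(N_{kl}-q_{kl}T_k)/\sqrt T$ converge jointly to independent centered Gaussians with variances $m_{kl}$. The model is thus locally asymptotically normal, with information matrix $I=\mathrm{diag}(m_{kl})$. First-order perturbation theory gives

$$
\frac{\partial\lambda}{\partial\theta_{kl}}(0)=m_{kl}\,\chi_k(\phi_l-\phi_k).
$$

The Hájek–Le Cam local asymptotic minimax theorem [20, section 3.11] states that, in such a model, the local minimax quadratic risk for a differentiable parameter with Jacobian $K$ is at least $\mathrm{tr}(KI^{-1}K^T)$. For the parameter $(\mathrm{Re}\,\lambda,\mathrm{Im}\,\lambda)$ this trace is

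$$
\sum_{m_{kl}>0}\frac{|\partial\lambda/\partial\theta_{kl}|^2}{m_{kl}}=C .
$$

Finally, the maximum likelihood rates $N_{kl}/T_k$ give an estimate of $\theta$ with asymptotic covariance $I^{-1}/T$. The last assertion follows by the delta method. □

## Appendix B. Proof of Theorem 1.

Define $f(a)=a$ for $0\le a\le1$ and $f(a)=2-1/a$ for $a\ge1$. This function is increasing, concave and smaller than $2$. The ratio $f(a)/a$ is nonincreasing, and

$$
af(a)\ge2a-1\qquad(a\ge0). \tag{B.1}
$$

Let $F(z)=f(|z|)z/|z|$ for $z\in\mathbb C\setminus\{0\}$, and $F(0)=0$. The map $F$ is odd. It is also 1-Lipschitz, since the singular values of its derivative are $f'(|z|)$ and $f(|z|)/|z|$.

**LEMMA 1.** *For $x,y\in\mathbb C$, let $u=(x+y)/2$ and $v=(F(x)+F(y))/2$. There is $t\in[0,1]$ such that $|v|=t|u|$ and $|v|^2\le\frac43(3-t)$.*

*Proof of Lemma 1.* We have $2|v|=|F(x)-F(-y)|\le2|u|$. So we may take $t=|v|/|u|$, or $t=0$ if $u=0$. If $|v|\le1$, the last inequality is clear.

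Otherwise, rotate $x$ and $y$ so that $v$ is real and $v>1$. Since $|F|<2$, both $F(x)$ and $F(y)$ have positive real part, and hence so do $x$ and $y$. Because $f(a)/a$ is nonincreasing, $\mathrm{Re}\,F(x)\le f(\mathrm{Re}\,x)$, and likewise for $y$. Concavity then gives

$$
v\le f(\mathrm{Re}\,u)\le f(|u|).
$$

Thus $|u|>1$. With $\xi=1/|u|$ we have $v\le2-\xi$ and $t\le\xi(2-\xi)$, so that

$$
v^2+\tfrac43t\le(2-\xi)\big(2+\tfrac13\xi\big)\le4 . \qquad\square
$$

We now prove (3.2). Fix $b>0$ and replace $\chi$ by $b\chi$ for the rest of this appendix, keeping the original value of $C$. Then $\langle g\rangle=b$, and the sum in (2.2) equals $b^2C$.

*Step 1: two identities.* Stationarity means that $\sum_{l\ne k}m_{kl}=\sum_{l\ne k}m_{lk}$. The eigenvalue equations read

$$
\sum_{l\ne k}m_{kl}(\phi_l-\phi_k)=\lambda\mu_k\phi_k,\qquad \sum_{k\ne l}m_{kl}(\chi_k-\chi_l)=\lambda\mu_l\chi_l .
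$$

Put $w_{kl}=\chi_k\phi_l$. For any complex vector $H$, multiply the first equation by $\chi_kH_k^*$ and the second by $\phi_lH_l^*$, and sum. This gives

$$
\lambda\langle gH^*\rangle=\sum_{k\ne l}m_{kl}(w_{kl}-g_k)H_k^*=\sum_{k\ne l}m_{kl}(w_{kl}-g_l)H_l^* . \tag{B.2}
$$

Taking $H=g$, we find

$$
b^2C=\sum_{k\ne l}m_{kl}|w_{kl}-g_k|^2=\sum_{k\ne l}m_{kl}\big(|w_{kl}|^2-|g_k|^2\big)+2\gamma\langle|g|^2\rangle .
$$

The second equality also holds with $g_l$ in place of $g_k$, and by stationarity this replacement leaves the right-hand side unchanged. Hence $b^2C=\sum_{k\ne l} m_{kl}|w_{kl}-g_l|^2$ as well.

Define

$$
u_{kl}=\frac{g_k+g_l}2,\qquad D_{kl}=\frac{g_l-g_k}2,\qquad Y_{kl}=w_{kl}-u_{kl}.
$$

Then $w_{kl}-g_k=Y_{kl}+D_{kl}$ and $w_{kl}-g_l=Y_{kl}-D_{kl}$. Averaging the two expressions for $b^2C$ gives

$$
b^2C=\sum_{k\ne l}m_{kl}\big(|Y_{kl}|^2+|D_{kl}|^2\big). \tag{B.3}
$$

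Next take $H=F(g)$ in (B.2), and let $v_{kl}=(H_k+H_l)/2$. Averaging the two sums gives

$$
\lambda\big\langle|g|f(|g|)\big\rangle=\sum_{k\ne l}m_{kl}\Big(Y_{kl}v_{kl}^*-\tfrac12D_{kl}(H_l-H_k)^*\Big). \tag{B.4}
$$

*Step 2: the contribution of one edge.* Fix $k<l$ with $m_{kl}+m_{lk}>0$. Write $m=m_{kl}$, $m'=m_{lk}$, $Y=Y_{kl}$ and $Y'=Y_{lk}$, and drop the indices on $u_{kl},v_{kl},D_{kl}$. Put

$$
A=m+m',\qquad J=m-m',\qquad M=m|Y|^2+m'|Y'|^2 .
$$

Since $|H_l-H_k|\le2|D|$, the two terms of (B.4) belonging to this edge have a sum of modulus at most

$$
|mY+m'Y'|\,|v|+A|D|^2. \tag{B.5}
$$

The identity $w_{kl}w_{lk}=g_kg_l$ says that $(Y+u)(Y'+u)=u^2-D^2$. Thus $u(Y+Y')=-(YY'+D^2)$. With $t$ from Lemma 1, applied to $g_k$ and $g_l$, it follows that

$$
|Y+Y'|\,|v|\le t\big(|YY'|+|D|^2\big). \tag{B.6}
$$

We decompose

$$
mY+m'Y'=\frac{2mm'}A\,(Y+Y')+\frac JA\,(mY-m'Y').
$$

Here $2mm'/A\le\sqrt{mm'}\le A/2$ and $\sqrt{mm'}\,|YY'|\le M/2$. Also $|mY-m'Y'|\le\sqrt{AM}$ by the Cauchy–Schwarz inequality. Together with (B.6), these bounds give

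$$
|mY+m'Y'|\,|v|\le\frac t2M+\frac A2|D|^2+\frac{|J||v|}{\sqrt A}\sqrt M .
$$

By Young's inequality and Lemma 1, the last term is at most

$$
\frac{3-t}2M+\frac{J^2|v|^2}{2A(3-t)}\le\frac{3-t}2M+\frac{2J^2}{3A}.
$$

Therefore (B.5) is at most $\frac32\big(M+A|D|^2\big)+2J^2/(3A)$.

*Step 3: summation.* By (B.1), $\langle|g|f(|g|)\rangle\ge2\langle|g|\rangle-1\ge2b-1$. Summing Step 2 over the edges, and using (B.3), (B.4) and (3.1), we obtain

$$
|\lambda|(2b-1)\le\frac32b^2C+\frac13\Sigma_0 .
$$

Choose $b=1+\Sigma_0/(3|\lambda|)$. The inequality becomes $|\lambda|b\le\frac32b^2C$, that is,

$$
C\ge\frac{2|\lambda|}{3b}=\frac{2|\lambda|^2}{3|\lambda|+\Sigma_0}. \qquad\square
$$

## Appendix C. Proofs of Theorems 2(i) and 3(i).

We return to the normalization $\langle g\rangle=1$. Both proofs use test functions with a one-sided bound on the curvature, in the manner of Burkholder's method for martingale inequalities [4].

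**LEMMA 2.** *Let $B:[0,\infty)\to\mathbb R$ be convex and nondecreasing, with $B(r)\le r^2$. Let $B'$ be its left derivative, with $B'(0)=0$. Then*

$$
C\ge\gamma\,\big\langle|\chi|^2\big(2B(|\phi|)-|\phi|B'(|\phi|)\big)\big\rangle . \tag{C.1}
$$

*Proof of Lemma 2.* The function $z\mapsto B(|z|)$ is convex on $\mathbb C$. It has the subgradient $B'(|z|)z/|z|$ at $z\ne0$, and the subgradient $0$ at the origin. Since $Q\phi=\lambda\phi$, this implies

$$
Q\,B(|\phi|)\ge-\gamma|\phi|B'(|\phi|).
$$

The nonnegative vector $W=|\phi|^2-B(|\phi|)$ therefore satisfies

$$
QW\le\Gamma-2\gamma|\phi|^2+\gamma|\phi|B'(|\phi|).
$$

Convexity also gives $Q^\dagger|\chi|^2\ge-2\gamma|\chi|^2$. Hence

$$
-2\gamma\langle|\chi|^2W\rangle\le\langle W\,Q^\dagger|\chi|^2\rangle=\langle|\chi|^2QW\rangle\le C-2\gamma\langle|g|^2\rangle+\gamma\big\langle|\chi|^2|\phi|B'(|\phi|)\big\rangle .
$$

Rearranging gives (C.1). □

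We apply the lemma to $B(r)=r^2(1-\rho(\log r))$, with $B(0)=0$. Here $\rho\ge0$ is bounded, continuous and piecewise smooth, and $\rho'$ is its left derivative, also assumed bounded. We have $B'=r(2-2\rho-\rho')$, and $B''=2-2\rho-3\rho'-\rho''$ on the smooth pieces. Suppose that all jumps of $\rho'$ are downward and that

$$
2\rho+3\rho'+\rho''\le2 \tag{C.2}
$$

on the smooth pieces. Then $B$ is convex. It is nondecreasing because $B'(0+)=0$. Since $2B-rB'=r^2\rho'$, inequality (C.1) becomes

$$
\frac1G\ge\big\langle|g|^2\rho'(\log|\phi|)\big\rangle, \tag{C.3}
$$

where states with $\phi_k=0$ contribute zero.

*Proof of Theorem 2(i).* Let $h=1/(\sqrt d+3/2)$ and $c=h\sqrt d$. Put $x_k=\log|\phi_k|$ whenever $\phi_k\ne0$. Define $\rho$ by $\rho(-\infty)=0$ and

$$
\rho'(x)=\max_{k:\,x_k\ge x}\big(h-c(x_k-x)\big)_+,
$$

where an empty maximum is zero. This function is left-continuous and piecewise linear, with slopes $0$ or $c$, and it jumps only downward. It satisfies $0\le\rho'\le h$ and $\rho'(x_k)=h$. Its graph is covered by at most $d$ triangles of area $h^2/(2c)$, so $\rho\le dh^2/(2c)$. Thus

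$$
2\rho+3\rho'+\rho''\le\frac{dh^2}c+3h+c=h(2\sqrt d+3)=2 .
$$

By (C.3), $1/G\ge h\langle|g|^2\rangle\ge h$. □

*Proof of Theorem 3(i).* Normalize so that $\langle|\phi|^2\rangle=1$ and $\langle|\chi|^2\rangle=\kappa^2$. For $0<r_0\le r_1$, let

$$
\rho(\log r)=\frac h2\log\frac{1+r^2/r_0^2}{1+r^2/r_1^2},\qquad h=\frac1{\log(r_1/r_0)+3/2}.
$$

Then $0\le\rho\le h\log(r_1/r_0)$. Write $\xi_i=r^2/(r^2+r_i^2)$, so that $0\le\xi_1\le\xi_0\le1$. Differentiation with respect to $\log r$ gives $\rho'=h(\xi_0-\xi_1)$ and

$$
3\rho'+\rho''=h(\xi_0-\xi_1)(5-2\xi_0-2\xi_1)\le h\,\xi_0(5-2\xi_0)\le3h .
$$

Hence (C.2) holds. Moreover,

$$
\xi_0-\xi_1\ge\frac1{1+r^2/r_1^2}-\frac{r_0^2}{r^2}.
$$

The Cauchy–Schwarz inequality gives

$$
1\le\langle|g|\rangle^2\le\Big\langle\frac{|g|^2}{1+|\phi|^2/r_1^2}\Big\rangle\,(1+r_1^{-2}).
$$

Inserting these two estimates in (C.3), we find

$$
\frac1G\ge h\big(1-r_1^{-2}-r_0^2\kappa^2\big).
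$$

Choose $r_1^2=2G$ and $r_0^2=1/(2G\kappa^2)$. Then $r_1/r_0=2G\kappa\ge1$, and the last inequality becomes

$$
G-1\le\log(2G\kappa)+\frac32 .
$$

This is (4.3). □

## Appendix D. Calculations for Example 4.

*The spectrum.* Let $\phi(j,s)=\phi(j',s)=sh_j$. At the positions $j<n$, $n$ and $j'$, respectively, $sQ\phi$ equals

$$
\nu_j(h_{j+1}-h_j)=-h_j,\qquad -h_n,\qquad 2(1-h_j)-2\Big(\frac1{h_j}-\frac12\Big)h_j=-h_j .
$$

Hence $Q\phi=-\phi$. By the remark at the start of section 4.2, the eigenvalue $-1$ is simple on odd functions, and the other eigenvalues on odd functions have smaller real part.

Among even functions, let $E_1$ consist of those that are constant on the primed positions. Let $E_0\subset E_1$ consist of those that are also constant on the unprimed positions. Both spaces are invariant under $Q$.

- On $E_0$, the eigenvalues are $0$ and $-2-\vartheta$.
- On $E_1/E_0$, the generator acts as $-\vartheta I$ plus the generator of the pure birth process with rates $\nu_j$, taken modulo constants. The eigenvalues are $-\vartheta-\nu_j$ for $j<n$.
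- On even functions modulo $E_1$, the generator acts as $-2I$.

All nonzero eigenvalues on even functions are thus at most $-2$. This proves the assertions about the spectrum. It also shows that $\chi$ is odd, so that $g$ depends only on the position.

*The variance.* Below, $\mu$ denotes the marginal distribution of the position. Extend the formula for $\nu_j$ to $j=-1,-2$, and note that $\nu_j+\vartheta=\nu_{j-2}$. The balance equations telescope, and the stationary distribution conditioned on the unprimed positions is

$$
\pi_j=\frac{\vartheta\,\nu_{j-1}}{\nu_{-1}\nu_{-2}}\quad(j<n),\qquad \pi_n=\frac{\nu_{n-1}\nu_{n-2}}{\nu_{-1}\nu_{-2}} . \tag{D.1}
$$

Furthermore, $\mu(j)=\pi_j/(1+\vartheta/2)$ and $\mu(j')=\vartheta\mu(j)/2$.

Let $Q^-$ be the matrix by which $Q$ acts on odd functions. Conjugating $Q^-+I$ by the diagonal matrix of its positive null vector produces a generator with stationary distribution $\mu g$. Its rates are $\nu_j-1$ for $j\to j+1$, $\vartheta$ for $j\to j'$, and $2/h_j$ for $j'\to0$. Let $\tilde\pi$ be the probability vector given by (D.1) with every $\nu_i$ replaced by $\nu_i-1$. The same balance equations show that

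$$
0<(\mu g)(j)\le\tilde\pi_j,\qquad (\mu g)(j')=\frac{\vartheta h_j}2\,(\mu g)(j).
$$

Comparison with (D.1) gives

$$
\frac{\tilde\pi_j}{\pi_j}\le\eta:=\frac{\nu_{-1}\nu_{-2}}{(\nu_{-1}-1)(\nu_{-2}-1)}=1+O(n^{-1/2}).
$$

It follows that

$$
(\mu g^2)(j)\le\Big(1+\frac\vartheta2\Big)\eta\,\tilde\pi_j,\qquad (\mu g^2)(j')=\frac{\vartheta h_j^2}{2}\,(\mu g^2)(j).
$$

The ratio $\Gamma/\phi^2$ equals $1/\nu_j$ at $j<n$, equals $2$ at $n$, and equals $2/h_j^2$ at $j'$. Since $C=\langle g^2\Gamma/\phi^2\rangle$, we obtain

$$
C\le\Big(1+\frac\vartheta2\Big)\eta\,\Big(\vartheta+\sum_{j<n}\frac{\tilde\pi_j}{\nu_j}+2\tilde\pi_n\Big).
$$

Finally, $(\nu_{-1}-1)(\nu_{-2}-1)\ge n$ and $\nu_{j-1}-1\le\nu_j$. The sum over $j<n$ is therefore at most $\vartheta$, and $\tilde\pi_n\le6/n$. We conclude that

$$
C\le(1+o(1))\,2\vartheta=\frac{4+o(1)}{\sqrt n}.
$$

With $\gamma=1$ and $d=4(n+1)$, this gives $G\ge(\frac18-o(1))\sqrt d$. □
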